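# Dense Confounders as Instruments in High-Dimensional Sparse Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral deconfounding requires every hidden confounder to be dense. We show that in nonlinear additive models, one dense confounder can be used to remove the others. We assume that the dense confounder acts linearly on the covariates and additively on the response, and that it is independent of the remaining errors. The errors of the response and of the covariates may depend on each other arbitrarily, and no instrument is observed.

Our sharp results assume Gaussian covariates, a response of bounded sub-exponential norm, and a dense confounder of strength $\Lambda\gg\max(1,p/n)$ that affects all $s$ active covariates. They also require $s\ll\min(\Lambda,\sqrt n)$ up to logarithms. A polynomial-time method then estimates the nonlinear parts of $\alpha$-smooth components with total squared error $sn^{-2\alpha/(2\alpha+1)}+1/\Lambda$ when $p$ is polynomial in $n$. This rate is minimax optimal. The linear parts are not identified in general. They can be estimated if the components are smooth on the quantile scale, and for $\Lambda\gtrsim n$ we find the minimax rate for the whole components up to a power of $\log n$. We also give a consistency result for sub-Gaussian designs.

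## 1 Introduction

We study the estimation of a sparse additive function from observational data when some hidden confounders are dense and others are not. The model is

$$Y=f^0(X)+g_H(H)+e\quad\text{and}\quad X=\Psi^TH+E. \tag{1}$$

We observe $X\in\mathbb R^p$ and $Y\in\mathbb R$. The hidden variable $H\in\mathbb R^q$ affects many covariates. The target is $f^0(X)=\sum_{j\in\mathcal T}f_j^0(X_j)$, where $|\mathcal T|\le s\ll p$.

Scheidegger, Guo and Bühlmann [1] showed that $f^0$ can be estimated when $g_H$ is linear and $\mathbb E[e|X]=0$. The second condition says that $H$ is the only source of confounding. A gene expression study may contain a batch effect that touches most genes, together with unmeasured regulators that each touch a few genes and the response. The regulators are part of $E$ and $e$. They need not produce a spike in the spectrum of the design, and a single one violates $\mathbb E[e|X]=0$.

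We drop this condition and assume instead that $H$ is independent of $(E,e)$. The dependence between $E$ and $e$ is unrestricted. It may come from any number of further confounders acting in any nonlinear way, so all $p$ covariates may be endogenous. We show that the nonlinear parts of the $f_j^0$ can still be estimated. Under the conditions of Section 3.2, the rate is that of unconfounded regression, apart from logarithms in very high dimensions and one unavoidable term.

### 1.1 Motivating Example

Let $X_j=(H+N_j)/\sqrt2$ with independent standard normal $H,N_1,\dots,N_p$. Introduce a second confounder $U$ by writing $N_1=(U+N')/\sqrt2$, with $U,N'$ independent and standard normal. Let $Y=H+2(U^2-1)$. Then $f^0=0$ and $\mathbb E[Y|H,E]=H+N_1^2-1$.

Suppose that an oracle observes $H$ and fits $\sum_jf_j(X_j)+g(H)$ by population least squares. Since

$$X_1^2-\mathbb E[X_1^2|H]=HN_1+(N_1^2-1)/2,$$

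the oracle obtains $f_1(x)=\frac23(x^2-1)$. Perfect adjustment for $H$ thus reports a nonlinear effect that does not exist.

Now consider the cross term $HN_1$ alone. We have $\mathbb E[YHN_1]=0$. If a true effect $aX_1^2$ is added to $Y$, this moment becomes $a$. A nonlinear effect of $X_1$ creates an interaction between $H$ and $E_1$, and neither confounder does.

### 1.2 Review of Spectral Deconfounding

Spectral deconfounding shrinks the leading singular values of the design before a regression is fitted. It was proposed for linear models in [2], and inference was developed in [3]. For additive models with Gaussian covariates and twice differentiable components, [1] bounds the sum of the componentwise $L_2$ errors by $O_P(s^2(\log p/n)^{2/5})$. Later work on dense confounding treats random forests [4], boosting [5], nonlinear parametric models [6] and additive panel models [7]. These methods remove the factor structure and rely on the remaining variation of $X$ being unconfounded.

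### 1.3 Additional Related Work

If $H$ were observed and $g_H=0$, model (1) would be a triangular model in the sense of Newey, Powell and Vella [8]. High-dimensional additive methods with observed valid instruments are studied in [9]. Bai and Ng [10] use estimated factors as instruments, but the factors must not act on the response directly. Without an exclusion restriction, effects can be identified from heteroscedasticity [11], from a nonlinear first stage [12], or from the interaction of two imperfect instruments [13]. Independence of an instrument can also identify more than its first moments do [14]. In our setting the first stage is linear and homoscedastic, and the instrument is hidden, acts on $Y$, and may be one-dimensional.

Our instruments are recentered in the spirit of Borusyak and Hull [15], but with respect to both $H$ and $E$. Li, Shen and Pan [16] separate nonlinear effects from confounding by a growth condition. Their errors are jointly Gaussian, so that $\mathbb E[e|E]$ is linear. Our estimator of the linear parts is a form of identification at infinity [17].

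The fact that a nonlinear function of a sum of independent variables is far from additive is familiar from information-theoretic central limit theorems [18]. We also use the nonlinear correlation inequality of Guo and Zhang [19]. The unconfounded minimax rate is due to Raskutti, Wainwright and Yu [20]. We are not aware of an earlier consistency result for (1) with hidden $H$ and unrestricted dependence between $E$ and $e$.

### 1.4 Our Contribution and Outline

Section 2 introduces two estimators based on the interaction between $H$ and $E$. Section 3 first treats sub-Gaussian designs with bounded Lipschitz components (Theorem 1 and Corollary 4). It then gives the main results, which are for Gaussian designs under Assumptions 1–3.

- Theorem 6 gives the rate for the nonlinear parts of smooth components.
- Theorem 7 gives the rate for the whole components under the type of smoothness used in [1].
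- Theorem 8 gives lower bounds. The first rate is always optimal up to a factor $\log^2n$, and exactly optimal if $p$ is polynomial in $n$. The second is optimal up to a power of $\log n$ if $\Lambda\gtrsim n$.

The proofs are in the appendix.

### 1.5 Notation and Conventions

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product. They refer to a new observation, with estimated quantities held fixed. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are vector norms, and $\|\cdot\|_\infty$ is the largest absolute entry or the supremum norm. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. The $l$th largest singular value is $\lambda_l(\cdot)$.

The standard normal density and distribution function are $\varphi$ and $\Phi$, and $h_m$ is the orthonormal Hermite polynomial of degree $m$. We put $\|w\|_{BL}=\max(\|w\|_\infty,\operatorname{Lip}w)$ and

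$$\eta_0=\sqrt{\log(np)/n}.$$

All parameters may vary with $n$, except for the constants $c_0,C_0,\alpha,L$ below and the tuning constants. Only these enter the constants $c,C$ and those hidden in $\lesssim$. "With high probability" means with probability $1-o(1)$.

## 2 Model and Method

We work with the model

$$Y=f^0(X)+g_H(H)+g_E(E)+\varepsilon,\qquad X=\Psi^TH+E,\qquad \mathbb E[\varepsilon|X]=0, \tag{2}$$

where $H$ and $E$ are independent. The components $f_j^0(X_j)$ are centered and square integrable, and they vanish for $j\notin\mathcal T$. We assume no smoothness, sparsity or additivity of $g_H:\mathbb R^q\to\mathbb R$ or $g_E:\mathbb R^p\to\mathbb R$.

Model (1) with $H$ independent of $(E,e)$ is of this form, with $g_E(E)=\mathbb E[e|E]$. The Gaussian model of [1] is the special case with $g_E=0$ and affine $g_H$.

Let $\Psi_j$ be the $j$th column of $\Psi$ and $V_j=\Psi_j^TH$, so that $X_j=V_j+E_j$. We split $3n$ i.i.d. observations into three samples of size $n$.

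The first sample gives the matrix $\hat U\in\mathbb R^{p\times q}$ of leading right singular vectors of its design. Put $F=\hat U^TX$. On the second sample, regress each $X_j$ on $F$ by least squares without intercept. Let $\hat V_j$ be the fitted linear function of $X$, and let $\hat E_j=X_j-\hat V_j$. Let $\hat A$ and $\hat S$ be the empirical second moment matrices of $\hat V$ and $\hat E$ on the second sample.

**The swap estimator.** Let $\hat v_i,\hat e_i\in\mathbb R^p$ be the values of $\hat V,\hat E$ on the third sample. For an additive function $f$, combine the factor part of one observation with the residual of another to form the array $f_{ik}=f(\hat v_i+\hat e_k)$. With dots denoting averages, define

$$\hat f^{\rm sw}\in\arg\min_{f:\ \sum_j\|f_j\|_{BL}\le R}\ \sum_{i=1}^n\big(y_i-(f_{ii}-f_{i\cdot}-f_{\cdot i}+f_{\cdot\cdot})\big)^2. \tag{3}$$

Only finitely many values of each $f_j$ enter, so this is a finite-dimensional convex program.

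**The Gaussian estimator.** For standardized Gaussian covariates, the row and column averages can be replaced by Gaussian integrals. Let $T_\tau w(v)=\int w(v+\sqrt\tau x)\varphi(x)\,dx$. For a function $w$, define the instrument

$$Z_jw=w(X_j)-T_{\hat S_{jj}}w(\hat V_j)-T_{\hat A_{jj}}w(\hat E_j)+T_1w(0).$$

We average with a sub-Gaussian mean estimator [21, 22]. Given $n$ i.i.d. vectors with covariance $\Gamma$ and a number $1\le t\le cn$, its Euclidean error is at most

$$C\sqrt{(\operatorname{tr}\Gamma+t\|\Gamma\|_{op})/n} \tag{4}$$

with probability at least $1-e^{-t}$. It can be computed in polynomial time [22]. We take $t=3\log(np)$.

Next we fix a space of piecewise polynomials. For each integer $0\le k<k_0=\lceil\frac12\log K\rceil$, divide both $[k,k+1]$ and $[-k-1,-k]$ into $\lceil Ke^{-2k}\rceil$ equal cells. Add the two remaining half-lines as cells. Let $\mathbf w_K$ be an orthonormal basis, under $\mathcal N(0,1)$, of the functions that are polynomials of degree less than $\alpha$ on each cell.

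> **Algorithm 1.** The tuning parameters are $c_0,\lambda,K,\theta$. Put $M=\lceil\log^2n\rceil$.
>
> 1. Let $J=\{j:\hat A_{jj}\ge c_0/2\}$. All estimates are zero for $j\notin J$. Below, $j$ and $k$ range over $J$.
> 2. For a vector of functions $\mathbf w$, let $\hat\mu_j(\mathbf w)$ be the estimated mean of $YZ_j\mathbf w$ on the third sample.
> 3. For $2\le m\le M$, put $(\hat B_m)_{jk}=\hat A_{jk}^m+\hat S_{jk}^m-1_{j\ne k}(\hat A_{jk}+\hat S_{jk})^m$ and $\hat G_m=I-\hat B_m$. Compute
> $$\hat d_m\in\arg\min_{d\in\mathbb R^J}\ \sum_j\big(|\hat\mu_j(h_m)-(\hat G_md)_j|-\lambda\big)_+^2+\lambda\|d\|_1 .$$
> 4. Put $\hat\tau_j(\mathbf w)=\hat\mu_j(\mathbf w)+\sum_{m=2}^M\langle\mathbf w,h_m\rangle(\hat B_m\hat d_m)_j$.
> 5. Return $\hat u_j=\hat\tau_j(\mathbf w_K)^T\mathbf w_K$ if $\|\hat\tau_j(\mathbf w_K)\|_2>\theta$, and $\hat u_j=0$ otherwise.

Step 3 is a convex program. It is a Dantzig selector [23] with a softened constraint.

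### 2.1 Some Intuition

For a square integrable function $\phi$ of $(H,E)$, define

$$\mathcal I\phi=\phi-\mathbb E[\phi|H]-\mathbb E[\phi|E]+\mathbb E\phi .$$

This is the interaction term of the Hoeffding decomposition. It is an orthogonal projection that annihilates $g_H(H)+g_E(E)$. Estimator (3) regresses $Y$ on an empirical version of $\mathcal If(X)$.

The projection also annihilates linear functions of $X$, so it is of no use in a linear model. Nor does it determine a general function of $X$: for $q=1$, it annihilates every function of $\Psi_2X_1-\Psi_1X_2$. For additive functions, however, it loses only the linear parts under the conditions of Theorem 3 below. In [1], the presence of $H$ inside the nonlinear basis functions is the main technical obstacle. Here it is the source of identification.

## 3 Theory

**Assumption 1.** Model (2) holds with centered $H$ and $E$, $\mathbb E[HH^T]=I_q$, and $\mathbb E[X_j^2]=1$ for all $j$. The norms $\|H\|_{\psi_2}$, $\|E\|_{\psi_2}$, $\|Y\|_{\psi_1}$, $\|g_H(H)\|$ and $\|g_E(E)\|$ are at most $C_0$.

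**Assumption 2.** We have $1\le q\le C_0$ and $\Lambda\le\lambda_q(\Psi)^2\le\lambda_1(\Psi)^2\le C_0\Lambda$. Moreover, $\Lambda\gg\max(1,p/n)$ and $\eta_0\to0$.

We treat $q$ and $\Lambda$ as known. The proof of Lemma 9 shows that $q$ and the order of $\Lambda$ can be read from the spectrum of the first sample.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\sum_j\|f_j^0\|_{BL}\le R$, where $R\ge1$. Then*

$$\|\mathcal I(\hat f^{\rm sw}-f^0)(X)\|^2=O_P\big(R^2(\eta_0+\Lambda^{-1/2})\big).$$

The proof is in Appendix A.2.

**Remark 2.** The bound is stable under misspecification. If the equation for $Y$ contains an arbitrary further term $\varrho$ with $\|\varrho\|\le C_0$, the right-hand side increases by $4\|\varrho\|^2$.

### 3.1 The Interaction Norm

To interpret Theorem 1, we need to know what $\|\mathcal If\|$ controls. We use the usual condition against concurvity, imposed on $E$ only:

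$$\operatorname{Var}\Big(\sum_jw_j(E_j)\Big)\ge\kappa\sum_j\operatorname{Var}w_j(E_j)\quad\text{for all square integrable } w_j(E_j). \tag{5}$$

It holds with $\kappa=1$ if the $E_j$ are independent. For Gaussian $E$, it holds with $\kappa$ equal to the smallest eigenvalue of the correlation matrix of $E$ [19]. Since $\operatorname{Var}E_j\le1$, this eigenvalue is at least $\lambda_{\min}(\Sigma_E)$, where $\Sigma_E=\mathbb E[EE^T]$.

For standard normal $X_j$, write $f_j(x)=\langle f_j,1\rangle+t_jx+u_j(x)$ with $t_j=\langle f_j,h_1\rangle$. We call $t_j$ the *slope* and $u_j$ the *nonlinear part* of $f_j$. For $f_j^0$ we write $t_j^0$ and $u_j^0$.

**Theorem 3.** *Suppose that Assumption 1 holds.*

1. *Under (5), $\|\mathcal If(X)\|^2\ge\kappa\sum_j\|\mathcal If_j(X_j)\|^2$.*
2. *Suppose that $E_j$ has support $\mathbb R$ and that $V_j$ is not concentrated on a set $a+b\mathbb Z$. Then a continuous $f_j$ satisfies $\mathcal If_j(X_j)=0$ if and only if it is affine.*
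3. *If $(H,E)$ is Gaussian and $\rho_j=\|\Psi_j\|_2^2$, then*
$$\|\mathcal If(X)\|^2\ge2\lambda_{\min}(\Sigma_E)\sum_j\rho_j(1-\rho_j)\|u_j\|^2 .$$

**Corollary 4.** *In Theorem 1, let $R$ be fixed and let (5) hold with a fixed $\kappa>0$. Suppose that the law of $(V_j,E_j)$ does not depend on $n$ and satisfies the conditions of assertion 2 of Theorem 3. Then $\inf_{a\in\mathbb R}\|\hat f_j^{\rm sw}-f_j^0-a\|=o_P(1)$.*

Both results are proved in Appendix A.3. They show that the mechanism does not depend on Gaussianity. Assertion 3 shows in addition that the Gaussian problem is well posed, since high frequencies are not damped.

### 3.2 Convergence Rates for Gaussian Covariates

Put $\eta=\eta_0\log n+1/\Lambda$.

**Assumption 3.**

1. $(H,E)$ is Gaussian and $\lambda_{\min}(\Sigma_E)\ge c_0$.
2. $\|\Psi_j\|_2^2\ge c_0$ for all $j\in\mathcal T$.
3. $s\ge1$ and $s\eta\to0$.

Some condition like assertion 2 is necessary. If $\Psi_j=0$, then $f_j^0(X_j)$ can be absorbed into $g_E$. We do not require $\Sigma_E$ or its inverse to be sparse.

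The next result needs no smoothness. It reduces the confounded problem to separate univariate problems. For a vector of functions $\mathbf w$, let

$$D(\mathbf w)=\max_j\mathbb E\big[\min(Y^2,\log^2n)\,\|\mathbf w(X_j)\|_2^2\big].$$

**Theorem 5.** *Suppose that Assumptions 1–3 hold, and let $\lambda=C_1\eta$ with $C_1$ large enough. Let $\mathbf w$ be a finite nonrandom orthonormal system under $\mathcal N(0,1)$, possibly depending on $n$. With high probability, $\mathcal T\subset J$ and there are $b_j\ge0$ such that, for all $j\in J$,*

$$\|\hat\tau_j(\mathbf w)-\langle u_j^0,\mathbf w\rangle\|_2\le C\Big(\sqrt{D(\mathbf w)/n}+\eta\Big)+b_j,\qquad \sum_{j\in J}b_j^2\lesssim s\eta^2+\frac1\Lambda .$$

The proof is in Appendix B. We now fix an integer $\alpha\ge2$.

**Assumption 4.** $\|(f_j^0)^{(\alpha)}\|_\infty\le L$ for all $j$.

**Theorem 6.** *Suppose that Assumptions 1–4 hold. Choose $\lambda$ as in Theorem 5, $K=\lceil n^{1/(2\alpha+1)}\rceil$, and $\theta=C_2(n^{-\alpha/(2\alpha+1)}+\eta)$ with $C_2$ large enough. With high probability,*

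$$\sum_{j=1}^p\|\hat u_j-u_j^0\|^2\lesssim r_n^2:=sn^{-\frac{2\alpha}{2\alpha+1}}+\frac{s\log(np)\log^2n}{n}+\frac1\Lambda .$$

In particular, if $\min_{j\in\mathcal T}\|u_j^0\|\gg\theta'\gg r_n$, then $\{j:\|\hat u_j\|>\theta'\}=\mathcal T$ with high probability. The active set is therefore recovered exactly when its effects are sufficiently nonlinear.

Assumption 4 does not identify the slopes. One can add $tX_j$ to $f_j^0$ and subtract $tV_j$ from $g_H$ and $tE_j$ from $g_E$. The following stronger assumption excludes this.

**Assumption 5.** For all $j$, $f_j^0=\gamma_j\circ\Phi$ with $\max_{0\le k\le\alpha}\|\gamma_j^{(k)}\|_\infty\le L$.

For $\alpha=2$, this is the smoothness condition in Assumption 9 of [1], combined with the bound on $\|f_j^0\|$ in Corollary 9 there. It implies Assumption 4 with a larger $L$.

To estimate the slopes, subtract from $\log v$ its projection in $L_2[\frac12,1]$ on the polynomials of degree less than $\alpha$. Let $w_*$ be this residual, normalized and extended by zero. Put

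$$\zeta=\eta+\Lambda^{-1/2},\qquad \delta=\zeta^{2/(2\alpha+1)},\qquad w_\delta(x)=\delta^{-1/2}w_*(\Phi(x)/\delta),$$

and define

$$\hat t_j=-\frac{\hat\tau_j(w_\delta)}{\langle h_1,w_\delta\rangle}\,1\{|\hat\tau_j(w_\delta)|>C_3\zeta\},\qquad \hat f_j(x)=\hat u_j(x)+\hat t_jx .$$

**Theorem 7.** *Suppose that Assumptions 1–3 and 5 hold. Use the tuning of Theorem 6, and let $C_3$ be large enough. With high probability,*

$$\sum_{j=1}^p\|\hat f_j-f_j^0\|^2\lesssim s\Big(\frac{\log(np)\log^2n}{n}+\frac1\Lambda\Big)^{\frac{2\alpha}{2\alpha+1}}\log n .$$

*If moreover $\alpha=2$ and $\Lambda\gtrsim n$, then with high probability*

$$\sum_{j=1}^p\|\hat f_j-f_j^0\|\lesssim s\Big(\frac{\log p}{n}\Big)^{2/5}(\log n)^{13/10}. \tag{6}$$

Theorems 6 and 7 are proved in Appendix C.

### 3.3 Lower Bounds

**Theorem 8.** *Let $c_0\le1/2$, and let $C_0$ be large enough. Suppose that $s\ge2$, $s\eta\to0$ and $\max(1,p/n)\ll\Lambda\le p/2$. The following statements hold for all large $n$, even if $q=1$ and the law of $(H,X)$ is known.*

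1. *For any estimators $\hat u_j$, there is a model satisfying Assumptions 1–4 under which, with probability at least $1/2$,*
$$\sum_j\|\hat u_j-u_j^0\|^2\gtrsim sn^{-\frac{2\alpha}{2\alpha+1}}+\frac{s\log(\Lambda/s)}{n}+\frac1\Lambda .$$
2. *For any estimators $\hat f_j$, there is a model satisfying Assumptions 1–3 and 5 under which, with probability at least $1/2$,*
$$\sum_j\|\hat f_j-f_j^0\|^2\gtrsim s\Big(\frac{\log(\Lambda/s)}{n}\Big)^{\frac{2\alpha}{2\alpha+1}}\log\frac{n}{\log(\Lambda/s)} .$$

The proof is in Appendix D.

### 3.4 Discussion of the Convergence Rates

Our assumptions give $\log(np)\le\log(\Lambda/s)+3\log n$ for large $n$. Hence Theorem 6 is optimal up to a factor $\log^2n$. If $\log p\,\log^2n\lesssim n^{1/(2\alpha+1)}$, the minimax rate is exactly

$$sn^{-2\alpha/(2\alpha+1)}+1/\Lambda .$$

The first term is the unconfounded rate [20]. The unknown function $g_E$ of $p$ variables therefore causes no curse of dimensionality. The second term comes from two models with the same law of $(X,Y)$, so it persists with infinitely many observations.

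If $\Lambda\gtrsim n$, then $\log(\Lambda/s)\asymp\log p$, and Theorem 7 is optimal up to a power of $\log n$. Here the cost of variable selection multiplies the nonparametric rate, whereas the two costs add in unconfounded regression. The lower bound shows that this is a real cost of the additional confounding.

A comparison with [1] must account for scale. We bound $\|Y\|_{\psi_1}$, while [1] bounds each component, which gives only $\|Y\|_{\psi_1}\lesssim s$ for a bounded intercept. Applying (6) to $Y/s$ gives $s^2(\log p/n)^{2/5}(\log n)^{13/10}$. So, under Assumptions 2, 3 and 5 with $\Lambda\asymp p\gtrsim n$, the rate of Corollary 9 in [1] holds up to a power of $\log n$ without the condition $\mathbb E[e|X]=0$.

## 4 Discussion

We have shown that in a nonlinear additive model, a dense confounder supplies exogenous variation that can be recovered from the covariates. This variation separates the nonlinear effects from the confounders that spectral methods cannot see.

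The substantive assumption is that $H$ is independent of the other sources of confounding and does not interact with them in the response. Remark 2 quantifies departures from the second requirement. The slopes are learned from the tails through Assumption 5, so they should be trusted less than the nonlinear parts.

Our sharp rates are proved only for Gaussian covariates, known smoothness and $s\eta\to0$. We have not closed the logarithmic gaps, and we have not studied the estimators numerically.

## A Proofs of the General Results

### A.1 The Estimated Factors

Work in the linear span of the entries of $(H,E)$ in $L_2$. Let $P_0$ and $P$ be the orthogonal projections on the spans of the entries of $H$ and of $F$. Then $V_j=P_0X_j$. Put $\tilde V_j=PX_j$ and $\tilde E_j=X_j-\tilde V_j$. Let $A$ and $S$ be the covariance matrices of $\tilde V$ and $\tilde E$.

**Lemma 9.** *Under Assumptions 1 and 2, the following hold with high probability.*

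1. *$\|P-P_0\|_{op}\lesssim\Lambda^{-1/2}$ and $\|S\|_{op}\lesssim1$.*
2. *$\max_j\|\hat V_j-\tilde V_j\|+\|\hat A-A\|_\infty+\|\hat S-S\|_\infty\lesssim\eta_0$ and $\max_j\|\hat V_j\|_{\psi_2}\lesssim1$.*

*Proof.* Write the first design as $\mathbf X=\mathbf H\Psi+\mathbf E$. By standard bounds for sub-Gaussian matrices [24, Chapter 4], the singular values of $\mathbf H$ are $\sqrt n(1+o_P(1))$. Also, $\|\mathbf E\|_{op}\lesssim\sqrt n+\sqrt p=o(\sqrt{n\Lambda})$ with high probability. By Weyl's inequality, $\mathbf X$ has $q$ singular values of order $\sqrt{n\Lambda}$, the others are of smaller order, and

$$\lambda_q(\mathbf H)\sqrt\Lambda-\|\mathbf E\|_{op}\le\lambda_q(\mathbf X)=\lambda_q(\mathbf X\hat U)\le\|\mathbf H\|_{op}\lambda_q(\Psi\hat U)+\|\mathbf E\|_{op}.$$

Thus $\lambda_q(\Psi\hat U)^2\ge\Lambda/2$ with high probability.

For $z=a^TF$, we then have $\|P_0z\|=\|\Psi\hat Ua\|_2\ge\sqrt{\Lambda/2}\,\|a\|_2$ and $\|(1-P_0)z\|_{\psi_2}\le C_0\|a\|_2$. Hence $\|z\|_{\psi_2}\lesssim\|z\|$ and $\|(1-P_0)P\|_{op}\lesssim\Lambda^{-1/2}$. The last norm equals $\|P-P_0\|_{op}$, because both projections have rank $q$. Furthermore,

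$$\|a^T\tilde E\|\le\|a^TE\|+\|P-P_0\|_{op}\|a^TX\|\lesssim\|a\|_2,$$

since $\|a^TX\|\lesssim\sqrt\Lambda\|a\|_2$. This proves assertion 1.

Let $\bar F$ be an orthonormal basis of the span of $F$. The entries of $(X,\bar F)$ have bounded sub-Gaussian norms. By Bernstein's inequality and a union bound, their empirical second moments on the second sample are all within $C\eta_0$ of the true ones. The regression coefficients on $\bar F$ and the entries of $\hat A$ and $\hat S$ are Lipschitz functions of these moments, as long as the empirical Gram matrix of $\bar F$ is near $I_q$. This proves assertion 2. ∎

From now on we condition on the first two samples and work on this event.

### A.2 Proof of Theorem 1 and Remark 2

Let $\mathcal B=\{w:\|w\|_{BL}\le1\}$, and let $\mathbb E_n$ denote averages over the third sample. Let $W,W'$ range over the $3p$ variables $X_j,\hat V_j,\hat E_j$. Define

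$$\chi=\max_{W,W'}\sup_{w,w'\in\mathcal B}\Big(|(\mathbb E_n-\mathbb E)w(W)w'(W')|+|(\mathbb E_n-\mathbb E)Yw(W)|\Big).$$

Let $x_*$ be the largest observed $|W|$, so that $\mathbb Ex_*\lesssim\sqrt{\log(np)}$. On $[-x_*,x_*]$, the class $\mathcal B$ has supremum-norm entropy at most $C(1+x_*)/\epsilon$ at scale $\epsilon\le1$. Symmetrization and Dudley's inequality, applied conditionally on the data, give

$$\mathbb E\chi\lesssim n^{-1/2}\,\mathbb E\Big[(1+\mathbb E_nY^2)^{1/2}(1+\log p+x_*)^{1/2}\Big]\lesssim\eta_0 .$$

By Lemma 9, $\chi':=\chi+\max_j\|\hat V_j-V_j\|=O_P(\eta_0+\Lambda^{-1/2})$.

A component $w\in\mathcal B$ in coordinate $j$ enters (3) through

$$\hat{\mathcal I}w=w(X_j)-\hat a(\hat V_j)-\hat b(\hat E_j)+\mathbb E_n\hat a(\hat V_j),$$

where $\hat a(v)=\mathbb E_nw(v+\hat E_j)$ and $\hat b(x)=\mathbb E_nw(\hat V_j+x)$. Both $\hat a$ and $\hat b$ belong to $\mathcal B$. Since $\mathcal B$ is invariant under translations, they are uniformly within $\chi'$ of $a(v)=\mathbb Ew(v+E_j)$ and $b(x)=\mathbb Ew(V_j+x)$. The constant term is within $2\chi'$ of $\mathbb Ew(X_j)$. Therefore $\|\hat{\mathcal I}w-\mathcal Iw(X_j)\|\le6\chi'$.

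For every feasible $f$, it follows that $\|\hat{\mathcal I}f-\mathcal If\|\le6R\chi'$. Also, $\hat{\mathcal I}f$ is a linear combination of variables $w(W)$ with $w\in\mathcal B$, and the absolute coefficients sum to at most $4R$. Hence

$$|(\mathbb E_n-\mathbb E)(\hat{\mathcal I}f)^2|\le16R^2\chi,\qquad |(\mathbb E_n-\mathbb E)Y\hat{\mathcal I}f|\le4R\chi .$$

As $\hat{\mathcal I}f$ is a function of $X$, we may replace $Y$ by $f^0+g_H+g_E$ in $\mathbb E[Y\hat{\mathcal I}f]$. This variable has bounded norm, because $f^0(X)=\mathbb E[Y-g_H-g_E|X]$. Its inner product with $\mathcal If$ is $\langle\mathcal If^0,\mathcal If\rangle$. Thus, uniformly over feasible $f$,

$$\mathbb E_n(Y-\hat{\mathcal I}f)^2-\mathbb E_nY^2=\|\mathcal I(f-f^0)\|^2-\|\mathcal If^0\|^2+O(R^2\chi').$$

Comparing $\hat f^{\rm sw}$ with $f^0$ proves the theorem.

In the setting of Remark 2, the last display gains the term $-2\langle\varrho,\mathcal If\rangle$. Then $x=\|\mathcal I(\hat f^{\rm sw}-f^0)\|$ satisfies $x^2\le2\|\varrho\|x+O(R^2\chi')$, which gives the claim. ∎

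### A.3 Proofs of Theorem 3 and Corollary 4

Given $H$, the variable $\mathcal If_j(X_j)$ is a centered function of $E_j$. Apply (5) conditionally on $H$ and take expectations. This gives assertion 1.

For assertion 2, affine functions clearly lie in the kernel. Conversely, suppose that $\mathcal If_j(X_j)=0$. By independence and continuity,

$$f_j(v+x)-f_j(v'+x)=f_j(v+x')-f_j(v'+x')$$

for all $v,v'$ in the support of $V_j$ and all real $x,x'$. The set of $t$ for which $f_j(\cdot+t)-f_j$ is constant is a closed subgroup of $\mathbb R$. It contains all differences $v-v'$, so it equals $\mathbb R$. Then $f_j-f_j(0)$ is additive and continuous, and hence linear.

For assertion 3 and for Appendix B, we use the Wiener chaos decomposition [25, Chapters 2–4]. The $m$th chaos of a Gaussian Hilbert space is isometric to its $m$th symmetric tensor power, and $h_m(z)$ corresponds to $z^{\otimes m}$ when $\|z\|=1$. Different chaoses are orthogonal. Conditioning on a subspace with projection $P$ acts on the $m$th chaos as $P^{\otimes m}$.

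For $m\ge1$, the variable $\mathcal Ih_m(X_j)$ therefore corresponds to

$$\xi^0_{jm}=X_j^{\otimes m}-V_j^{\otimes m}-E_j^{\otimes m}.$$

Its squared norm is $1-\rho_j^m-(1-\rho_j)^m$, which is at least $2\rho_j(1-\rho_j)$ for $m\ge2$. Sum over $m$ and apply assertion 1.

For Corollary 4, the set $2R\mathcal B$ is compact in $L_2(X_j)$, by the Arzelà–Ascoli theorem and dominated convergence. A bounded affine function is constant. By assertion 2, the continuous map $w\mapsto\|\mathcal Iw(X_j)\|$ is thus bounded away from zero on $\{w\in2R\mathcal B:\operatorname{Var}w(X_j)\ge\epsilon\}$, for each $\epsilon>0$. Theorem 1 and assertion 1 complete the proof. ∎

## B Proof of Theorem 5

By Lemma 9, $\hat A_{jj}=\rho_j+o(1)$ uniformly in $j$. Hence $\mathcal T\subset J$, and $c_0/4\le\rho_j\le1-c_0$ for $j\in J$. All indices in this appendix lie in $J$.

For $j\ne k$ we have $|\langle X_j,X_k\rangle|\le1-c_0$. So, for large $n$, the following quantities are at most $r=1-c_0/16$:

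- the norms of $V_j,E_j,\tilde V_j$ and $\tilde E_j$;
- the absolute entries of $A,S,\hat A$ and $\hat S$;
- the absolute off-diagonal entries of $A+S$ and $\hat A+\hat S$.

Let $d_m=(\langle f_j^0,h_m\rangle)_j$. By assertion 3 of Theorem 3,

$$\sum_{m\ge2}\|d_m\|_2^2\lesssim\|\mathcal If^0\|^2\le\|f^0\|^2\lesssim1. \tag{7}$$

The vectors $F$ and $\tilde E$ are independent. Let $\tilde{\mathcal I}$ be the interaction projection for this pair. Then $\tilde{\mathcal I}w(X_j)$ is given by the formula for $Z_jw$, with $\tilde V,\tilde E,A,S$ in place of their estimates. For $m\ge1$, the variable $\tilde{\mathcal I}h_m(X_j)$ corresponds to

$$\xi_{jm}=X_j^{\otimes m}-\tilde V_j^{\otimes m}-\tilde E_j^{\otimes m},$$

and $\xi_{j1}=0$. Define $G_m$ and $B_m=I-G_m$ by

$$(G_m)_{jk}=\langle\xi_{jm},\xi_{km}\rangle=\langle\xi_{jm},X_k^{\otimes m}\rangle=(A_{jk}+S_{jk})^m-A_{jk}^m-S_{jk}^m .$$

Since $A_{jj}+S_{jj}=1$, the matrix $B_m$ is the population version of $\hat B_m$.

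### B.1 Some Lemmas

We use Schur's inequality $\|\Gamma\circ\Gamma'\|_{op}\le\|\Gamma\|_{op}\max_j\Gamma'_{jj}$ for the entrywise product of positive semidefinite matrices. In tensor form, if $\Gamma$ is the Gram matrix of $(y_j)$, it reads

$$\Big\|\sum_ja_j\,y_j\otimes z_j\Big\|\le\|\Gamma\|_{op}^{1/2}\max_j\|z_j\|\,\|a\|_2. \tag{8}$$

**Lemma 10.** *Uniformly in $m\ge2$ and $a\in\mathbb R^J$:*

1. *$\|B_m\|_{op}\lesssim m^2r^m$.*
2. *$a^TG_ma\ge c\|a\|_2^2-C\|a\|_1^2/\Lambda$.*
3. *For both $\Pi=P_0$ and $\Pi=1-P_0$, we have $\|\Pi^{\otimes m}\sum_ja_j\xi_{jm}\|\lesssim\Lambda^{-1/2}\|a\|_2$.*

*Proof.* Taylor's formula gives

$$|(B_m)_{jk}+mA_{jk}^{m-1}S_{jk}|\lesssim m^2r^m(S_{jk}^2+1_{j=k}).$$

The right-hand side has row sums $O(m^2r^m)$, since $\sum_kS_{jk}^2\le\|S\|_{op}^2$. By Schur's inequality, the matrix $(mA_{jk}^{m-1}S_{jk})$ has norm at most $mr^{m-1}\|S\|_{op}$. This proves assertion 1.

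By telescoping and Lemma 9, $\|\xi_{jm}-\xi_{jm}^0\|\lesssim mr^{m-1}\Lambda^{-1/2}\lesssim\Lambda^{-1/2}$. Theorem 3 gives $\|\sum_ja_j\xi_{jm}^0\|\gtrsim\|a\|_2$. The triangle inequality now yields assertion 2.

For assertion 3, expand $(\tilde V_j+\tilde E_j)^{\otimes m}$ and group the mixed terms by the first position at which the factor changes:

$$\xi_{jm}=\sum_{k=1}^{m-1}\big(\tilde V_j^{\otimes k}\otimes\tilde E_j+\tilde E_j^{\otimes k}\otimes\tilde V_j\big)\otimes X_j^{\otimes(m-k-1)} .$$

Apply $\Pi^{\otimes m}$. Every factor then has norm at most $r$. In each of the $2(m-1)$ terms, use (8) with one factor $\Pi\tilde E_j$ as $y_j$.

If $\Pi=P_0$, then $\Pi\tilde E_j=(P_0-P)\tilde E_j$, so $\|\Gamma\|_{op}\lesssim1/\Lambda$. If $\Pi=1-P_0$, then $\|\Gamma\|_{op}\lesssim1$, and $z_j$ contains a factor $\Pi\tilde V_j$ of norm $O(\Lambda^{-1/2})$. In both cases the total is at most $Cmr^{m-2}\Lambda^{-1/2}\|a\|_2$, and $mr^{m-2}$ is bounded. ∎

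**Lemma 11.** *With high probability, for all $2\le m\le M$,*

$$\|\hat B_m-B_m\|_\infty+\|(\hat B_m-B_m)d_m\|_\infty\lesssim m^2r^m\eta_0 .$$

*Proof.* The bound on the first term follows from Lemma 9 and the mean value theorem. Together with (7), it also controls the diagonal contribution to the second term.

For $j\ne k$, we have $(B_m)_{jk}=Q(A_{jk},S_{jk})$ with $Q(a,b)=a^m+b^m-(a+b)^m$. Expand $Q(\hat A_{jk},\hat S_{jk})$ to first order, multiply by $(d_m)_k$, and sum over $k\ne j$. There are three contributions.

- The remainder is at most $Cm^2r^m\eta_0^2\|d_m\|_1$, and $\eta_0\|d_m\|_1\lesssim\eta_0\sqrt s\lesssim1$.
- We have $|\partial_aQ(A_{jk},S_{jk})|\lesssim m^2r^m|S_{jk}|$. So the term in $\hat A-A$ is at most $Cm^2r^m\eta_0\|S\|_{op}\|d_m\|_2$.
- The term in $\hat S-S$ equals $((\hat S-S)z)_j$, where $z_k=1_{k\ne j}\,\partial_bQ(A_{jk},S_{jk})(d_m)_k$.

The vector $z$ is supported on $\mathcal T$, depends only on the first sample, and satisfies $\|z\|_2\lesssim mr^m$. Given the first sample, the full matrix $n\hat S$ is Wishart with $n-q$ degrees of freedom and scale $S$. Bernstein's inequality gives $|((\hat S-S)z)_j|\lesssim\eta_0\|z\|_2$ with probability at least $1-(np)^{-3}$. A union bound over $j\le p$ and $m\le M$ completes the proof. ∎

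**Lemma 12.** *For every orthonormal system $(w_l)$ and every $j\in J$,*

$$\sum_l\|Z_jw_l-w_l(X_j)\|^2\lesssim1,\qquad\sum_l\|Z_jw_l-\tilde{\mathcal I}w_l(X_j)\|^2\lesssim\eta_0^2 .$$

*Proof.* We have $T_\tau w(v)=\langle w,k_{v,\tau}\rangle$, where $k_{v,\tau}$ is the density of $\mathcal N(v,\tau)$ with respect to $\mathcal N(0,1)$. Completing the square shows that, uniformly in $\tau\in[1-r,1]$ and in a small neighborhood of this interval,

$$\|k_{v,\tau}\|^2+\|\partial_vk_{v,\tau}\|^2+\|\partial_\tau k_{v,\tau}\|^2\lesssim\Omega(v,\tau):=(1+v^4)\exp\Big(\frac{v^2}{2-\tau}\Big).$$

Let $(W_t,\tau_t)$, $t\in[0,1]$, be the segment from $(\tilde V_j,S_{jj})$ to $(\hat V_j,\hat S_{jj})$. Then $W_t$ is centered Gaussian with variance $1-\tau_t+o(1)$. Consequently, $2\operatorname{Var}(W_t)/(2-\tau_t)\le1-c$. So $\Omega(W_t,\tau_t)$ is bounded in $L_{1+c'}$ for some $c'>0$.

This gives $\mathbb E\|k_{W_1,\tau_1}\|^2\lesssim1$. By Hölder's inequality and the Gaussianity of $W_1-W_0$, it also gives

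$$\mathbb E\|k_{W_1,\tau_1}-k_{W_0,\tau_0}\|^2\lesssim\int_0^1\mathbb E\Big[\big((W_1-W_0)^2+(\tau_1-\tau_0)^2\big)\Omega(W_t,\tau_t)\Big]dt\lesssim\eta_0^2 .$$

The same argument applies to the segment from $(\tilde E_j,A_{jj})$ to $(\hat E_j,\hat A_{jj})$. Both claims follow from Bessel's inequality. ∎

### B.2 Proof of the Theorem

**Population moments.** Let $\mu_j(w)=\mathbb E[Y\tilde{\mathcal I}w(X_j)]$. This is a continuous linear functional that vanishes on affine functions. Since $\tilde{\mathcal I}w(X_j)$ is a function of $X$, the error $\varepsilon$ does not contribute. Hence, for $m\ge2$,

$$\mu_j(h_m)=(G_md_m+\beta_m)_j,\qquad(\beta_m)_j:=\langle g_H+g_E,\tilde{\mathcal I}h_m(X_j)\rangle .$$

The $m$th chaos components $g_{H,m}$ and $g_{E,m}$ are fixed by $P_0^{\otimes m}$ and $(1-P_0)^{\otimes m}$, respectively. Assertion 3 of Lemma 10 gives $\|\beta_m\|_2\lesssim\Lambda^{-1/2}(\|g_{H,m}\|+\|g_{E,m}\|)$. Therefore

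$$\sum_{m\ge2}\|\beta_m\|_2^2\lesssim1/\Lambda. \tag{9}$$

Writing $d_m=G_md_m+B_md_m$, we obtain

$$\langle u_j^0,w\rangle=\mu_j(w)+\sum_{m\ge2}\langle w,h_m\rangle(B_md_m-\beta_m)_j. \tag{10}$$

**Estimated moments.** Let $\bar Y=Y1\{|Y|\le8C_0\log n\}$. Then $\|Y-\bar Y\|\lesssim1/n$, and with high probability $Y=\bar Y$ throughout the third sample. By Lemma 12:

- the mean of $\bar YZ_j\mathbf w$ is within $C\eta_0$ of $\mu_j(\mathbf w)$;
- its covariance has norm $O(\log^2n)$;
- its covariance has trace $O(D(\mathbf w)+\log^2n)$.

Apply (4) with a union bound, and note that $D(h_m)\le\log^2n$. With high probability, for all $j$ and all $2\le m\le M$,

$$\|\hat\mu_j(\mathbf w)-\mu_j(\mathbf w)\|_2\lesssim\sqrt{D(\mathbf w)/n}+\eta,\qquad|\hat\mu_j(h_m)-\mu_j(h_m)|\lesssim\eta. \tag{11}$$

**The convex program.** Fix $2\le m\le M$. Put $\Delta_m=\hat d_m-d_m$, $x=\|\Delta_m\|_2$ and $\omega^2=s\eta^2+1/\Lambda$. By (11) and Lemma 11, for $C_1$ large enough,

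$$|\hat\mu_j(h_m)-(\hat G_md_m)_j|\le\lambda+|(\beta_m)_j| .$$

Let $y^2$ be the first term of the objective at $\hat d_m$. Compare the objective at $\hat d_m$ and at $d_m$, which has at most $s$ nonzero entries. This gives

$$y^2+\lambda\|\Delta_m\|_1\le\|\beta_m\|_2^2+2\lambda\sqrt s\,x\lesssim\omega^2+\omega x. \tag{12}$$

The vector $\hat G_m\Delta_m$ is the difference of the residuals at $d_m$ and $\hat d_m$. Hence

$$\Delta_m^T\hat G_m\Delta_m\le2\lambda\|\Delta_m\|_1+(y+\|\beta_m\|_2)x\lesssim\omega^2+\omega x+\omega^{1/2}x^{3/2}.$$

In the other direction, Lemmas 10 and 11 give

$$\Delta_m^T\hat G_m\Delta_m\ge cx^2-C\eta\|\Delta_m\|_1^2 .$$

By (9), (12) and $\eta\ge1/\Lambda$, we have $\eta\|\Delta_m\|_1^2\lesssim1/\Lambda+s\eta x^2$. Since $s\eta\to0$, these bounds imply $x\lesssim\omega$. Then (12) gives $\|\Delta_m\|_1\lesssim\omega^2/\eta\lesssim1$.

**Conclusion.** For $m>M$, put $\hat d_m=0$ and $\Delta_m=-d_m$. For every $m\ge2$,

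$$\hat B_m\hat d_m-B_md_m=(\hat B_m-B_m)\hat d_m+B_m\Delta_m .$$

The entries of the first term are $O(m^2r^m\eta_0)$. For $m\le M$, this follows from Lemma 11 and $\|\Delta_m\|_1\lesssim1$. For $m>M$, the term is zero.

Define $b_j^2=\sum_{m\ge2}(B_m\Delta_m+\beta_m)_j^2$. By Lemma 10, (7) and (9),

$$\sum_jb_j^2\lesssim\omega^2\sum_{m\le M}m^4r^{2m}+\sum_{m>M}m^4r^{2m}+\frac1\Lambda\lesssim\omega^2 .$$

Finally, subtract (10) from the definition of $\hat\tau_j(\mathbf w)$ and use (11). The matrix $(\langle w_l,h_m\rangle)_{l,m}$ has operator norm at most one, and the claim follows. ∎

## C Proofs of Theorems 6 and 7

We use an elementary fact about thresholding. Suppose that $a_j=0$ for $j\notin\mathcal T$ and that $\|\check a_j-a_j\|\le\theta/2+b_j$. Let $\hat a_j=\check a_j1\{\|\check a_j\|>\theta\}$. Then

$$\sum_j\|\hat a_j-a_j\|^2\lesssim s\theta^2+\sum_jb_j^2,\qquad\#\{j:\hat a_j\ne0\}\le s+\frac4{\theta^2}\sum_jb_j^2. \tag{13}$$

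Indeed, the error is at most $3\theta/2+b_j$ for $j\in\mathcal T$. An index outside $\mathcal T$ is selected only if $b_j>\theta/2$, and its error is then at most $2b_j$.

### C.1 Proof of Theorem 6

The functions $u_j^0$ and $f_j^0$ have the same $\alpha$th derivative. Approximate $u_j^0$ by a Taylor polynomial on each cell, expanding at the endpoint on the two half-lines. The squared distance from $u_j^0$ to the span of $\mathbf w_K$ is then at most

$$C\sum_{k<k_0}e^{-k^2/2}(e^{2k}/K)^{2\alpha}+Ce^{-k_0^2/2}\lesssim K^{-2\alpha}.$$

For $k\le|x|<k+1\le k_0$, the equivalence of norms on polynomials of bounded degree gives

$$\|\mathbf w_K(x)\|_2^2\lesssim Ke^{-2k}/\varphi(k+1)\lesssim Ke^{k^2/2-k}.$$

Hölder's inequality with exponent $2+k^2$ gives $\mathbb E[Y^21\{|X_j|\ge k\}]\lesssim(1+k)^4e^{-k^2/2}$. The half-lines account for $2\alpha$ dimensions. Hence $D(\mathbf w_K)\lesssim K+\log^2n$.

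By Theorem 5,

$$\|\hat\tau_j(\mathbf w_K)^T\mathbf w_K-u_j^0\|\le C\big(K^{-\alpha}+\sqrt{K/n}+\eta\big)+b_j\le\theta/2+b_j .$$

Now apply (13), and note that $s/\Lambda^2\le1/\Lambda$ for large $n$. ∎

### C.2 Proof of Theorem 7

Mills' ratio gives $\varphi(\Phi^{-1}(v))\sim v\sqrt{2\log(1/v)}$ as $v\to0$. So, uniformly on $[\frac12,1]$,

$$\frac{d}{dv}\Phi^{-1}(\delta v)=\frac{1+o(1)}{v\sqrt{2\log(1/\delta)}} .$$

Since $\int w_*=0$ and $\int w_*(v)\log v\,dv>0$, it follows that

$$\nu:=\langle h_1,w_\delta\rangle=\delta^{1/2}\int w_*(v)\Phi^{-1}(\delta v)\,dv\asymp\sqrt{\delta/\log(1/\delta)} .$$

The function $w_*$ is orthogonal to the polynomials of degree less than $\alpha$. By Assumption 5,

$$|\langle f_j^0,w_\delta\rangle|=\delta^{1/2}\Big|\int w_*(v)\gamma_j(\delta v)\,dv\Big|\le L\delta^{\alpha+1/2}=L\zeta .$$

We have $\|w_\delta\|=1$, $D(w_\delta)\le\log^2n$ and $\langle u_j^0,w_\delta\rangle=\langle f_j^0,w_\delta\rangle-t_j^0\nu$. Theorem 5 therefore gives

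$$|\hat\tau_j(w_\delta)+t_j^0\nu|\le C_3\zeta/2+b_j,\qquad\sum_jb_j^2\lesssim s\zeta^2 .$$

By (13),

$$\sum_j(\hat t_j-t_j^0)^2\lesssim s\zeta^2/\nu^2\lesssim s\zeta^{4\alpha/(2\alpha+1)}\log n .$$

This bound dominates $r_n^2$, and $\zeta^2\asymp\eta_0^2\log^2n+1/\Lambda$. The first claim follows.

If $\Lambda\gtrsim n$, then $p\gtrsim n$ and $1/\Lambda\lesssim\eta^2$. The second part of (13) shows that only $O(s)$ of the $\hat u_j$ and $\hat t_j$ are nonzero. The Cauchy–Schwarz inequality then gives (6). ∎

## D Proof of Theorem 8

Let $H,N_1,\dots,N_p$ be independent standard normal variables, and put $p_0=\lceil2\Lambda\rceil$. Let $X_j=(H+N_j)/\sqrt2$ for $j\le p_0$, and $X_j=N_j$ otherwise. This design satisfies Assumptions 1–3 whenever $\mathcal T\subset\{1,\dots,p_0\}$.

### D.1 The Term $1/\Lambda$

Let $W=\sum_{j\le p_0}N_j$ and $a=\Lambda^{-1/2}$. Define

$$Y=a\Big(W(N_1-N_2)+\frac{N_1^2-N_2^2}{2}\Big)=a(X_1^2-X_2^2)+a(W-H)(N_1-N_2).$$

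Then $\|Y\|_{\psi_1}\lesssim1$. The first expression is a function of $E$, so it represents $Y$ in model (2) with $f^0=0$.

The variable $W-H$ is uncorrelated with every $X_j$, and hence independent of $X$. Also, $N_1-N_2=\sqrt2(X_1-X_2)$. So the last term has conditional mean zero given $X$. The second expression therefore represents $Y$ in (2) with $f_1^0=-f_2^0=a(x^2-1)$ and $g_H=g_E=0$.

Both representations satisfy Assumptions 1–4 for large $n$. Their nonlinear parts are at squared distance $4/\Lambda$. For one of them, the squared error is at least $1/\Lambda$ with probability at least $1/2$.

### D.2 A Packing Argument

Put $k=\lfloor s/2\rfloor$ and $m=\lfloor p_0/(2k)\rfloor$, so that $m\asymp\Lambda/s\to\infty$. From the first $p_0$ coordinates, form $k$ disjoint blocks of $m$ disjoint pairs each.

Let $\mathcal A$ be a finite set of centered functions, and let $t\ge0$. A hypothesis chooses in each block one pair $(j,j')$ and one $\phi\in\mathcal A$, and sets $f_j^0=\phi$ and $f_{j'}^0=-\phi$. It also sets $g_H=0$ and $g_E=-t\sum(E_j-E_{j'})$, where sums run over the chosen pairs. With $\bar\phi(x)=\phi(x)-tx$ and independent standard normal $\varepsilon$, the response is

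$$Y=\sum\big(\bar\phi(X_j)-\bar\phi(X_{j'})\big)+\varepsilon .$$

Given $H$, the summands are independent and centered. So the Kullback–Leibler divergence of the $3n$ observations from those with $Y=\varepsilon$ is at most $3nk\max_\phi\|\bar\phi\|^2$.

Each block offers $N=m|\mathcal A|$ choices. A Hamming ball of radius $k/2$ contains at most $2^kN^{k/2}$ hypotheses. For large $n$, there are thus at least $N^{k/4}$ hypotheses that differ pairwise in at least $k/2$ blocks.

Suppose that the elements of $\mathcal A\cup\{0\}$ are pairwise at distance $\gtrsim\sigma$. For assertion 1, the distance is measured between nonlinear parts. If $n\max_\phi\|\bar\phi\|^2$ is at most a small multiple of $\log N$, Fano's inequality [26] gives a squared error $\gtrsim s\sigma^2$ with probability at least $1/2$.

In each choice below, $\bar\phi$ is either bounded by $C\sigma$ or $C\sigma$-Lipschitz. Also $t\lesssim\sigma$, and $\sigma^2\lesssim\eta_0$, so that $s\sigma^2\to0$. Conditioning on $H$ then shows that $\|Y\|_{\psi_2}+\|g_E\|\lesssim1$. Thus Assumption 1 holds.

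### D.3 The Three Choices

Let $\phi_0\ne0$ be smooth, compactly supported in $(0,1)$, and orthogonal to the affine functions under Lebesgue measure. Let $c>0$ be small.

**Smoothness.** Take $t=0$, $K=\lceil n^{1/(2\alpha+1)}\rceil$ and $\sigma=cK^{-\alpha}$. Let $\mathcal A$ consist of the centered versions of

$$\sigma\sum_{l=0}^{K-1}\epsilon_l\,\phi_0(Kx-l),$$

where $\epsilon$ ranges over at least $2^{K/8}$ sign vectors with pairwise Hamming distance at least $K/8$ [26]. Assumption 4 holds. The nonlinear parts are separated as required, by the orthogonality of $\phi_0$ and because $\varphi\ge\varphi(1)$ on $[0,1]$. Finally, $n\|\bar\phi\|^2\lesssim c^2K\lesssim c^2\log N$. This gives the term $sn^{-2\alpha/(2\alpha+1)}$.

**Selection.** Take $t=0$ and $\sigma=c\sqrt{\log m/n}$. Let $\mathcal A$ contain only the centered version of $\sigma\phi_0$. This gives the term $s\log(\Lambda/s)/n$. Taking the largest of the three terms proves assertion 1.

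**Slopes.** Put $\delta=(\log m/n)^{1/(2\alpha+1)}$, $\ell=\log(1/\delta)$ and $t=\sigma=c\delta^\alpha\sqrt\ell$. Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define $\gamma$ by $\gamma(\frac12)=0$ and

$$\gamma'(v)=t\,(\Phi^{-1})'(v)\,\vartheta(v/\delta)\,\vartheta((1-v)/\delta).$$

Let $\mathcal A=\{\phi\}$ with $\phi=\gamma\circ\Phi$. This odd function is the line $tx$, flattened in both tails.

For $l\ge1$, the derivative $(\Phi^{-1})^{(l)}(v)$ is a polynomial of degree $l-1$ in $x=\Phi^{-1}(v)$, divided by $\varphi(x)^l$. By Mills' ratio,

$$|(\Phi^{-1})^{(l)}(v)|\lesssim v^{-l}\big(\log(e/v)\big)^{-1/2}\lesssim\delta^{-l}\ell^{-1/2}\qquad\text{for }\delta\le v\le\tfrac12 .$$

By symmetry and Leibniz' rule, $\|\gamma^{(l)}\|_\infty\lesssim c\,\delta^{\alpha-l}$ for $1\le l\le\alpha$. Since $\|\gamma\|_\infty\le\|\gamma'\|_\infty$, Assumption 5 holds for small $c$.

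Let $x_0=-\Phi^{-1}(2\delta)\asymp\sqrt\ell$. The function $\bar\phi$ is $t$-Lipschitz and vanishes on $[-x_0,x_0]$. Hence $\|\phi\|\gtrsim t$, while

$$\|\bar\phi\|^2\le2t^2\int_0^\infty y^2\varphi(x_0+y)\,dy\le\frac{4t^2\varphi(x_0)}{x_0^3}\lesssim\frac{t^2\delta}{\ell}=c^2\,\frac{\log m}{n}.$$

The packing argument gives a squared error $\gtrsim st^2\asymp s\delta^{2\alpha}\ell$, which is assertion 2. ∎
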